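# Decentralized Large-Signal Stability Certificates for Droop Control with Line Dynamics: A Sharp Threshold for Frequency Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-signal certificate of Häberle et al. caps the frequency droop gain of a grid-forming converter at a level proportional to the line resistance and independent of the virtual inertia. We ask what happens at that level and find a large-signal threshold. We study heterogeneous droop converters with inertia, voltage droop and a voltage limiter on a dynamic RL network, with ideal inner loops and no current limits. Each converter obeys one inequality, which involves the network only through the dc resistance at its terminals. For a uniform R/X ratio and rotated power measurements, this inequality yields an exact energy function for any balanced set points. For conventional measurements and arbitrary R/X ratios, it bounds the long-run rms frequency deviation of every trajectory. In a weak-loss limit and at light load, it also gives almost global synchronization of radial networks. Its frequency-droop constant is optimal. On every unloaded bipartite network with a small uniform R/X ratio, exceeding it by a common factor creates a stable state whose frequency is slightly below zero, whatever the inertia.

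## I. Introduction

Grid-forming (GFM) converters can interact with the electromagnetic transients of transmission lines, and large droop gains make this interaction unstable [2], [3]. Häberle, He, Huang, Dörfler and Low [1] exclude such instabilities in a linearized model by local tuning rules, which they obtain from loop shifting and passivity.

One of their rules has a curious form. Let $\alpha_{\mathrm p,i}$ be the frequency droop gain of converter $i$, scaled by its self-susceptance and the squared maximal voltage, and let $\rho$ be the R/X ratio. For small $\rho$, the rule reads $\alpha_{\mathrm p,i}\lesssim 2\rho/5$ at every virtual inertia. Yet inertia filters the line resonance, and the linearization can tolerate far larger gains (Section V-A). *Does anything really happen at $\alpha_{\mathrm p,i}\sim\rho$ that no amount of inertia can prevent?*

In this paper, we show that something does, at exactly $\alpha_{\mathrm p,i}=\rho/2$. Below this value, and under a companion bound on the voltage loop, the damping of the converters dominates the line transients along every trajectory of the nonlinear system. Above it, an unloaded bipartite network with small $\rho$ and a common value of $\alpha_{\mathrm p,i}$ has an attractor at which the frequency has collapsed. For the converter model of Section III, we prove three results.

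1. With rotated power measurements, a uniform ratio and balanced set points, the classical energy function needs only one additional quadratic term to account for line dynamics (Theorem 1).
2. With conventional measurements and non-uniform ratios, every trajectory obeys an explicit rms frequency bound. Under nondegeneracy assumptions, the energy method remains valid in a weak-loss limit, with no loss in the gain condition (Theorem 2).
3. The frequency-droop constant cannot be improved (Theorem 3). In the weak-loss limit, it is the exact threshold for almost global synchronization of unloaded radial networks with a uniform ratio and a common scaled gain (Corollary 1).

The certificates in [1]–[5] concern linearized models; see [6] for a survey. Energy functions and global results for droop control [7]–[9] use algebraic network equations. Almost global results with electromagnetic dynamics are available for a single machine [12] and for hybrid angle control [11]. The closest work is by Groß et al. [10]. They prove almost global stability of dispatchable virtual oscillator control on loaded, meshed networks with dynamic lines, using a uniform ratio, rotated currents and a sufficient gain bound that depends on the algebraic connectivity. We treat droop control with inertia, and our gain bound is local and sharp, although our almost global statements need light load. To our knowledge, neither the energy identity nor the collapse threshold has appeared before.

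Several ingredients are borrowed. The port variables are those of [1] and of the energy-flow method [13]. The potential is that of [7], and the rotated measurement is due to [14]. The deviation of the currents from their steady state is also used in [10]. Treating small losses as a perturbation of an energy function goes back to [15].

Section II collects preliminaries, and Section III introduces the model. Section IV states the conditions and the main results and proves the positive ones. Section V works out two examples, and Section VI concludes.

## II. Foundations

We write $\mathrm j$ for the imaginary unit, $\star$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. The letters $c$ and $C$ denote positive constants that may change from line to line.

A Laplacian $G$ with nonnegative weights satisfies $0\preceq G\preceq2\operatorname{diag}(G_{ii})$. The Kron reduction of a connected Laplacian is again a connected Laplacian, and its diagonal entries do not exceed the original ones [16].

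**Lemma 1 (Inertia Theorem [17]).** *Let $A$ and $Q=Q^\top$ be real with $QA+A^\top Q\prec0$. Then $A$ has no imaginary eigenvalues. It has as many eigenvalues in the open right half plane as $Q$ has negative eigenvalues.*

We also use the standard fact that the initial states attracted to an unstable hyperbolic equilibrium of a smooth flow form a null set.

## III. Power System Model

### A. Network Dynamics

All quantities are in per unit, and time is scaled so that the nominal angular frequency is one. The network is connected and balanced. It has $n\ge2$ converter buses and any number of buses without injection. Line $e$ has resistance $r_e>0$ and inductance $l_e>0$, and $\bar\rho:=\max_e r_e/l_e$.

In the frame rotating at nominal frequency, the converter voltages $v\in\mathbb C^n$ and injected currents $\imath\in\mathbb C^n$ satisfy

$$\dot y=-(P+\mathrm jI)y+H^\top v,\qquad \imath=Hy, \tag{1}$$

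where $H$ is real and $P=\operatorname{diag}(\rho_k)$ with $0<\rho_k\le\bar\rho$ (Appendix I). The matrices

$$B:=HH^\top,\qquad G:=HP^{-1}H^\top$$

are the Kron-reduced Laplacians with weights $1/l_e$ and $1/r_e$. We set $b_{ij}=-B_{ij}$ for $i\ne j$. The number $1/G_{ii}$ is the dc resistance seen from converter $i$ when the other converters are short-circuited. If all lines have the same ratio $\rho$, then $P=\rho I$ and $G=B/\rho$.

### B. Grid-Forming Converter Dynamics

Converter $i$ imposes $v_i=V_ie^{\mathrm j\delta_i}$ with $V_i=\sigma(x_i)$ and $x_i>0$, where

$$\dot\delta_i=\omega_i,\qquad \tau_{\mathrm p,i}\dot\omega_i=-\omega_i-d_{\mathrm p,i}(p_i-p_i^\circ),\qquad \tau_{\mathrm q,i}\dot x_i=V_i^\circ-x_i-d_{\mathrm q,i}q_i. \tag{2}$$

All gains and time constants are positive. Reactive set points and local constant-power loads are absorbed into $V_i^\circ$ and $p_i^\circ$.

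The limiter $\sigma$ is smooth with $0\le\sigma'\le1$. It satisfies $\sigma(x)=x$ for $x\le V_a$ and $\sigma(x)=\bar V$ for $x\ge V_b$, and we assume $0<V_i^\circ<V_a$. Thus (2) is the droop law of [1] with a clipped voltage reference.

The measured powers are $p_i+\mathrm jq_i=v_i\overline{\hat\imath_i}$. We consider two choices:

- the **conventional** measurement $\hat\imath=\imath$;
- for a uniform ratio, the **rotated** measurement $\hat\imath=(1-\mathrm j\rho)\imath$.

Since $v$ is bounded, so are $y$, $\omega$ and $x$. Since $|q_i|\le x_i|\hat\imath_i|$, each $x_i$ stays away from zero. Hence solutions exist for all $t\ge0$.

### C. Dynamic Power System Model

Put $w:=H^\top v$ and define the line transient $\xi:=(P+\mathrm jI)y-w$. Then

$$\dot\xi=-(P+\mathrm j\Omega I)\xi-\dot w,\qquad \hat\imath=-\mathrm jH\Lambda(w+\xi), \tag{3}$$

with $\Omega=1$. Here $\Lambda=(I-\mathrm jP)^{-1}$ for the conventional measurement and $\Lambda=I$ for the rotated one.

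We remove the rotational symmetry by using the state $z=(\theta,x,\omega,\zeta)$, where $\theta_i=\delta_i-\delta_1$ and $\zeta=e^{-\mathrm j\delta_1}\xi$. Equilibria in $z$ are called *phase-locked solutions*. Stability and convergence always refer to $z$.

For $\mathbf 1^\top p^\circ=0$, define the potential and the energy

$$U:=\tfrac12v^\star Bv+\sum_i\Phi_i(x_i)-p^{\circ\top}\theta,\qquad \Phi_i(x):=\int_{V_i^\circ}^{x}\frac{(s-V_i^\circ)\sigma'(s)}{d_{\mathrm q,i}\,\sigma(s)}\,ds\ge0,$$

$$W:=\sum_i\frac{\tau_{\mathrm p,i}\,\omega_i^2}{2d_{\mathrm p,i}}+U+\tfrac12|\xi|^2 .$$

**Definition 1 (Power-Flow Solution).** A *power-flow solution* is a state with $\omega=0$ and $\zeta=0$ at which the following residuals vanish:

$$e_{\mathrm p,i}:=\sum_{j\neq i}b_{ij}V_iV_j\sin(\theta_i-\theta_j)-p_i^\circ,$$

$$e_{\mathrm q,i}:=x_i-V_i^\circ+d_{\mathrm q,i}\sum_{j\neq i}b_{ij}\big(V_i^2-V_iV_j\cos(\theta_i-\theta_j)\big).$$

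At a bus where $x_i$ is largest, the last sum is nonnegative. Hence $\max_ix_i\le\max_iV_i^\circ<V_a$ at every power-flow solution, and the limiter is inactive nearby. There,

$$\partial U/\partial\theta_i=e_{\mathrm p,i}\ \ (i\ge2),\qquad \mathbf 1^\top e_{\mathrm p}=0,\qquad \partial U/\partial x_i=e_{\mathrm q,i}/(d_{\mathrm q,i}x_i). \tag{4}$$

A power-flow solution is *nondegenerate* if the Hessian of $U$ in $(\theta,x)$ is nonsingular. Its *index* is the number of negative eigenvalues of that Hessian.

**Definition 2 (Energy Well).** Regard the angles as real numbers. An *energy well* at level $W_0$ is a connected component of $\{W\le W_0\}$ on which $\theta$ is bounded and which contains exactly one power-flow solution, nondegenerate and of index zero.

**Definition 3 (Weak-Loss Family).** A *weak-loss family* consists of the systems with

$$r_e=\varepsilon\hat r_e,\quad d_{\mathrm p,i}=\varepsilon\hat d_{\mathrm p,i},\quad \tau_{\mathrm p,i}=\hat\tau_{\mathrm p,i}/\varepsilon,\quad \tau_{\mathrm q,i}=\hat\tau_{\mathrm q,i}/\varepsilon,\qquad 0<\varepsilon\le1,$$

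where the hatted quantities, $l_e$, $d_{\mathrm q,i}$, $V_i^\circ$ and $\sigma$ are fixed. In such a family, the state $z$ contains $\omega/\varepsilon$ in place of $\omega$, which makes $W$ independent of $\varepsilon$.

This scaling keeps the converters as fast as the decay of the line transients, so the network does not become quasi-stationary as $\varepsilon\to0$.

## IV. Decentralized Stability Conditions

### A. Decentralized Stability Conditions

For each converter, define

$$\kappa_{\mathrm p,i}:=2G_{ii}\,d_{\mathrm p,i}\bar V^2,\qquad \kappa_{\mathrm q,i}:=2G_{ii}\,\frac{d_{\mathrm q,i}\bar V}{\tau_{\mathrm q,i}} .$$

The certificate is

$$\kappa:=\max_i\max\{\kappa_{\mathrm p,i},\kappa_{\mathrm q,i}\}<1. \tag{5}$$

It involves no inductance, no inertia and no operating point, and $\kappa$ is constant along a weak-loss family. For a uniform ratio, $\kappa_{\mathrm p,i}=2\alpha_{\mathrm p,i}/\rho$, where $\alpha_{\mathrm p,i}=d_{\mathrm p,i}\bar V^2B_{ii}$ is the scaled gain of [1].

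**Remark 1 (Plug-and-Play Operation).** Disconnecting a converter replaces $G$ by a further Kron reduction. The remaining converters therefore still satisfy (5). This extends an observation of [1] to non-uniform ratios.

### B. Main Results

The converters dissipate at the rate

$$\mathcal D:=\sum_i\Big(\frac{\omega_i^2}{d_{\mathrm p,i}}+\frac{\tau_{\mathrm q,i}}{d_{\mathrm q,i}}\frac{\dot x_i\dot V_i}{V_i}\Big)\ge0 .$$

**Theorem 1 (Exact Energy Function).** *Consider any uniform ratio $\rho>0$ and the rotated measurement. Let $\mathbf 1^\top p^\circ=0$, and let (5) hold.*

*(i) Every solution satisfies $\dot W\le-(1-\sqrt\kappa)(\mathcal D+\rho|\xi|^2)$.*

*(ii) Every solution with bounded $\theta$ converges to the set of power-flow solutions. If $p^\circ=0$, every solution does so, with angles taken modulo $2\pi$.*

*(iii) A nondegenerate power-flow solution is hyperbolic, and its unstable dimension equals its index. Every energy well lies in the region of attraction of its power-flow solution.*

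**Theorem 2 (Conventional Droop Control).** *Consider arbitrary ratios $r_e/l_e$ and the conventional measurement, and let (5) hold.*

*(i) For every $p^\circ$ and every initial state, with $K:=\sum_i1/d_{\mathrm p,i}$,*

$$\limsup_{T\to\infty}\Big(\frac1{KT}\int_0^T\sum_i\frac{\omega_i^2}{d_{\mathrm p,i}}\,dt\Big)^{1/2}\le\frac{\max_id_{\mathrm p,i}|p_i^\circ|+\kappa\bar\rho^2}{1-\kappa}. \tag{6}$$

*Now fix a weak-loss family and $R>0$.*

*(ii) Fix $p^\circ$ with $\mathbf 1^\top p^\circ=0$, an energy well at level $W_0$, and a compact subset $\mathcal C$ of the well on which $W<W_0$. For all sufficiently small $\varepsilon$, all solutions starting in $\mathcal C$ converge to one exponentially stable phase-locked solution. It lies within distance $R$ of the power-flow solution of the well.*

*(iii) Suppose that all power-flow solutions for $p^\circ=0$ are nondegenerate. For all sufficiently small $\varepsilon$ and $|p^\circ|$, every solution converges to a phase-locked solution, with angles taken modulo $2\pi$. For almost every initial state, the limit is exponentially stable and lies within distance $R$ of an unloaded power-flow solution of index zero.*

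The smallness bounds in (ii) and (iii) are not explicit. Section V-B shows that they cannot be dropped.

**Theorem 3 (Frequency Collapse).** *Let the ratio $\rho$ be uniform, let the graph of $B$ be bipartite, and let $p^\circ=0$. Suppose that $\kappa_{\mathrm p,i}=\kappa_{\mathrm p}>1$ for all $i$. There is $\rho_0>0$, depending only on $\kappa_{\mathrm p}$, $B$, $d_{\mathrm q,i}$, $V_i^\circ$ and $\sigma$, such that the following holds for $\rho<\rho_0$. For either measurement and all time constants, there is an exponentially stable phase-locked solution*

$$v_i(t)=\pm\bar Ve^{\mathrm j(\nu-1)t},\qquad -\rho\sqrt{\kappa_{\mathrm p}-1}\le\nu<0,$$

*with opposite signs on the two sides of the bipartition.*

Here $\nu$ is the physical frequency in per unit, so the converters have stalled and turn slowly backwards. The left side of (6) then exceeds one. Below the threshold and at $p^\circ=0$, it is at most $\kappa\bar\rho^2/(1-\kappa)$.

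**Corollary 1 (Radial Networks).** *Let the graph of $B$ be a tree. For $p^\circ=0$, exactly one power-flow solution $z^\circ$ has $\theta=0$. Under (5):*

*(i) with a uniform ratio, the rotated measurement and $p^\circ=0$, almost every solution converges to $z^\circ$;*

*(ii) with the conventional measurement, in any weak-loss family and for sufficiently small $\varepsilon$ and $|p^\circ|$, almost every solution converges to one phase-locked solution near $z^\circ$.*

*Consider in particular a weak-loss family with a uniform ratio, $p^\circ=0$, $\kappa_{\mathrm q,i}<1$ and a common value $\alpha_{\mathrm p,i}=\alpha_{\mathrm p}$. For either measurement and sufficiently small $\varepsilon$, this almost global convergence holds if $\alpha_{\mathrm p}<\rho/2$ and fails if $\alpha_{\mathrm p}>\rho/2$.*

**Corollary 2 (Relation to [1]).** *For a uniform ratio $\rho\le1$, the conditions of [1] with $|v|_{\max}=\bar V$ imply (5). As $\rho\to0$, their inertia-independent bound on $\alpha_{\mathrm p,i}$ is asymptotic to $4/5$ of the threshold $\rho/2$.*

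Theorem 3 is proved in Appendix II, and the corollaries in Appendix III.

### C. Proof of Theorems 1 and 2

The proof has four steps. An energy balance (I) is turned into a strict Lyapunov function (II). This function withstands perturbations uniformly in $\Omega$ (III). It then remains to confine the trajectories (IV).

#### I. Energy Balance

This step applies to the conventional model. It also applies to $\Lambda=I$ with any positive diagonal $P$ and any real $\Omega$ in (3). Define

$$W_\Lambda:=\sum_i\Big(\frac{\tau_{\mathrm p,i}\omega_i^2}{2d_{\mathrm p,i}}+\Phi_i\Big)+\tfrac12w^\star(\operatorname{Re}\Lambda)w+\tfrac12|\xi|^2\ge0,$$

so that $W=W_I-p^{\circ\top}\theta$. Multiplying the last two equations of (2) by $\omega_i/d_{\mathrm p,i}$ and $\dot V_i/(d_{\mathrm q,i}V_i)$ gives

$$\frac d{dt}\sum_i\Big(\frac{\tau_{\mathrm p,i}\omega_i^2}{2d_{\mathrm p,i}}+\Phi_i\Big)=-\mathcal D+p^{\circ\top}\omega-\sum_i\Big(p_i\omega_i+q_i\frac{\dot V_i}{V_i}\Big).$$

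The last sum is the supply rate whose linearization is used in [1]. Because $\dot v_i=(\dot V_i/V_i+\mathrm j\omega_i)v_i$, it is exactly bilinear in rectangular coordinates:

$$\sum_i\Big(p_i\omega_i+q_i\frac{\dot V_i}{V_i}\Big)=\operatorname{Im}(\hat\imath^\star\dot v)=\operatorname{Re}\big((w+\xi)^\star\bar\Lambda\dot w\big).$$

By (3), $\frac d{dt}\frac12|\xi|^2=-\xi^\star P\xi-\operatorname{Re}(\xi^\star\dot w)$. Adding these relations yields

$$\dot W_\Lambda=-\mathcal D-\xi^\star P\xi-\operatorname{Re}\big(\xi^\star(I+\bar\Lambda)\dot w\big)+p^{\circ\top}\omega-\operatorname{Im}\big(w^\star(\operatorname{Im}\Lambda)\dot w\big). \tag{7}$$

The limiter gives $V_i\le\bar V$ and $\dot x_i\dot V_i\ge\dot V_i^2$. Therefore

$$\dot w^\star P^{-1}\dot w=\dot v^\star G\dot v\le\sum_i2G_{ii}\big(V_i^2\omega_i^2+\dot V_i^2\big)\le\kappa\mathcal D. \tag{8}$$

The block-diagonal bound in (8) plays the role of the loop shift of [1]. Here it is static and valid for signals of any size.

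The entries of $\Lambda$ have modulus at most one, so the third term of (7) is at most $2(\kappa\mathcal D\,\xi^\star P\xi)^{1/2}$. The first three terms together are thus bounded above by each of

$$-(1-\sqrt\kappa)(\mathcal D+\xi^\star P\xi)\qquad\text{and}\qquad-(1-\kappa)\mathcal D. \tag{9}$$

For $\Lambda=I$, the last term of (7) vanishes. If also $\mathbf 1^\top p^\circ=0$, we obtain

$$\dot W\le-(1-\sqrt\kappa)(\mathcal D+\xi^\star P\xi), \tag{10}$$

which proves Theorem 1(i).

For the conventional measurement, $0\preceq\operatorname{Im}\Lambda\preceq P\preceq\bar\rho^2P^{-1}$ and $w^\star P^{-1}w=v^\star Gv\le\kappa K$. By the Cauchy–Schwarz inequality and (8), the last two terms of (7) are at most

$$\gamma\sqrt{K\mathcal D},\qquad\gamma:=\max_id_{\mathrm p,i}|p_i^\circ|+\kappa\bar\rho^2. \tag{11}$$

Let $A_T^2:=(KT)^{-1}\int_0^T\mathcal D\,dt$. Integrating (7) and using $W_\Lambda\ge0$ gives

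$$(1-\kappa)A_T^2\le\gamma A_T+W_\Lambda(0)/(KT).$$

Letting $T\to\infty$ proves Theorem 2(i).

#### II. Strict Lyapunov Function

Let $\Lambda=I$ and $\mathbf 1^\top p^\circ=0$. In the state $z$, equations (2) and (3) take the form

$$\dot z=F(z)+\Omega Jz,\qquad Jz:=(0,0,0,-\mathrm j\zeta),$$

where $F$ is smooth and independent of $\Omega$. For $\mu>0$, set

$$S:=W+\mu\Big(\omega^\top e_{\mathrm p}+\tfrac12\sum_i\tau_{\mathrm q,i}e_{\mathrm q,i}^2\Big).$$

This function depends on $\zeta$ only through $\frac12|\zeta|^2$, so $\nabla S\cdot Jz=0$.

Fix a compact set of states, and let $h^2:=|\omega|^2+|\dot V|^2+|\zeta|^2$. By (10), $\dot W\le-ch^2$. The sums in Definition 1 are smooth functions of $(\theta,V)$, so their time derivatives are $O(h)$. They differ from the measured powers by $O(|\zeta|)$. Hence (2) gives

$$\dot e_{\mathrm p}=O(h),\qquad\tau_{\mathrm p,i}\dot\omega_i=-d_{\mathrm p,i}e_{\mathrm p,i}+O(h),\qquad\tau_{\mathrm q,i}\dot e_{\mathrm q,i}=-e_{\mathrm q,i}+O(h).$$

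The bracket in $S$ therefore has derivative at most $-c(|e_{\mathrm p}|^2+|e_{\mathrm q}|^2)+Ch^2$. For every sufficiently small $\mu$, it follows that

$$\nabla S\cdot F\le-c\big(|\omega|^2+|\zeta|^2+|e_{\mathrm p}|^2+|e_{\mathrm q}|^2\big) \tag{12}$$

on the compact set. The right side vanishes exactly at the power-flow solutions, and these are equilibria for every $\Omega$.

Let $z_e$ be a nondegenerate power-flow solution. By (4), $\nabla S(z_e)=0$, and near $z_e$ the right side of (12) is at most $-c|z-z_e|^2$. Put $Q_e:=\nabla^2S(z_e)$. Comparing second-order terms gives

$$Q_eDF(z_e)+DF(z_e)^\top Q_e\prec0,\qquad Q_eJ+J^\top Q_e=0. \tag{13}$$

For small $\mu$, the matrix $Q_e$ has the same signature as $\nabla^2W(z_e)$. Its number of negative eigenvalues is thus the index of $z_e$.

We can now finish Theorem 1. The solutions in (ii) are precompact, so (12) and LaSalle's principle prove (ii). Lemma 1 and (13) give the first claim of (iii). An energy well is forward invariant by (10), so the second claim follows from (ii).

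#### III. Perturbations

Pass to the time $\varepsilon t$ in a weak-loss family. The conventional model is again (2) and (3), now with the hatted parameters, with $\Omega=1/\varepsilon$, and with $\Lambda=(I-\mathrm j\varepsilon\hat P)^{-1}$. It therefore has the form

$$\dot z=X(z):=F(z)+\Omega Jz+f(z), \tag{14}$$

where $F$ is independent of $\varepsilon$ and $f=O(\varepsilon)$ in $C^1$ on compact sets. Since $\Omega$ is unbounded, we need a perturbation argument that is uniform in $\Omega$.

**Lemma 2.** *Let $\mathcal K$ be a compact set of states in which all power-flow solutions $z_e$ are nondegenerate, and let $\mathcal K'$ be a compact neighborhood of $\mathcal K$. For every sufficiently small $R>0$, there is $\eta>0$ such that the following holds for all $\Omega$ and all smooth $f$ with $\|f\|_{C^1(\mathcal K')}\le\eta$.*

*(a) The closed ball of radius $R$ around $z_e$ contains at most one equilibrium of (14). Such an equilibrium is hyperbolic, and its unstable dimension is the index of $z_e$.*

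*(b) Every solution that eventually stays in $\mathcal K$ converges to one of these equilibria.*

*Proof.* The points $z_e$ are isolated, hence finite in number. Construct $S$ on $\mathcal K'$. Take $R$ so small that the balls are disjoint and lie in $\mathcal K'$. By (13), for small $R$ and $\eta$,

$$Q_eDX(z)+DX(z)^\top Q_e\preceq-cI\qquad\text{for }|z-z_e|\le R\text{ and all }\Omega. \tag{15}$$

Integrating (15) along a segment gives $(z_1-z_2)^\top Q_e(X(z_1)-X(z_2))<0$ for distinct points of the ball. This proves uniqueness, and Lemma 1 completes (a).

Suppose that a solution stays in one ball. Then (15) gives $\frac d{dt}X^\top Q_eX\le-c|X|^2$, a Krasovskii-type inequality with an indefinite form (cf. [19]). So $X(z(t))$ is square integrable. Its derivative is bounded, so it tends to zero, and the solution converges to the unique equilibrium in the ball.

It remains to show that a solution in $\mathcal K$ ends up in one ball. For $r>0$, let $m(r)>0$ be a lower bound for $-\nabla S\cdot F$ on $\mathcal K$ outside the open $r$-balls around the $z_e$. Since $(z-z_e)^\top Jz=0$, the distance $|z-z_e|$ changes at a rate of at most $C_0:=1+\max_{\mathcal K}|F|$ when $\eta\le1$, whatever $\Omega$ is. Set

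$$\Delta:=m(R/2)\,R/(4C_0).$$

Choose $r<R/2$ such that $|S-S(z_e)|\le\Delta/3$ on each $r$-ball. Then reduce $\eta$ so that $|\nabla S\cdot f|\le m(r)/2$ on $\mathcal K$.

Outside the $r$-balls we now have $\dot S\le\frac12\nabla S\cdot F\le-m(r)/2$. Since $S$ is bounded on $\mathcal K$, the solution returns to the $r$-balls at arbitrarily large times.

Consider an excursion that leaves the $r$-ball of $z_e$, reaches distance $R$ from $z_e$, and next enters the $r$-ball of some $z_{e'}$. It spends a time of at least $R/(2C_0)$ between the distances $R/2$ and $R$. So $S$ drops by at least $\Delta$, and $S(z_{e'})\le S(z_e)-\Delta/3$. Only finitely many such excursions are possible, which proves (b). ∎

#### IV. Confinement

We keep the time $\varepsilon t$ and drop the hats.

*Theorem 2(ii).* On the well, $\theta$ is bounded. Hence $\omega$, $\zeta$ and $\Phi_i$ are bounded, and $x_i$ is bounded away from zero. The powers $q_i$ are then bounded uniformly in $\varepsilon$. Thus there is $\bar x$, independent of $\varepsilon$, such that $\dot x_i<0$ whenever $x_i\ge\bar x$. Enlarge $\bar x$ so that the compact set

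$$\mathcal K:=\{z\text{ in the well}:x_i\le\bar x\text{ for all }i\}$$

contains $\mathcal C$ and the power-flow solution $z_e$. A solution cannot leave $\mathcal K$ without reaching $W=W_0$.

Choose $W_1\ne W(z_e)$ with $\max_{\mathcal C}W<W_1<W_0$. For small $\mu$, we have $S<W_1$ on $\mathcal C$ and $S>W_1$ on $\mathcal K\cap\{W=W_0\}$. The compact set $\mathcal K\cap\{S=W_1\}$ does not contain $z_e$. By (12), $\dot S<0$ on it for all small $\varepsilon$. Solutions from $\mathcal C$ therefore remain in $\mathcal K$, and Lemma 2 applies.

*Theorem 2(iii).* Take $F$ with $p^\circ=0$, take the angles modulo $2\pi$, and include $p^\circ$ in $f$. Then $f=O(\varepsilon+|p^\circ|)$ in $C^1$ on compact sets. We need an absorbing set that does not depend on $\varepsilon\le1$ or $|p^\circ|\le1$.

After the change of time, (7), (9) and (11) give

$$\dot W_\Lambda\le-c(|\omega|^2+|\zeta|^2)+C$$

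with uniform constants. Let $\psi:=\sum_i(x_i-\ln x_i)$. From (2) and the bound $|q_i|\le C\min\{x_i,\bar V\}(1+|\zeta|)$, we get

$$\dot\psi\le-c\sum_i(x_i+1/x_i)+C(1+|\zeta|).$$

Moreover, $w$ is bounded, $\Phi_i\le C(1+1/x_i)$, and $x_i-\ln x_i\le x_i+1/x_i$. Hence $Z:=W_\Lambda+\psi$ satisfies $\dot Z\le-cZ+C$.

Since $Z\ge c|\omega|^2+\frac12|\zeta|^2+\psi$, all solutions eventually stay in one compact set $\mathcal K$ that is independent of $\varepsilon$ and $p^\circ$. By Lemma 2, each solution converges to one of finitely many hyperbolic equilibria. The unstable ones attract a null set, and the others lie near power-flow solutions of index zero. ∎

## V. Case Studies

Both examples concern two identical converters joined by one line, with conventional measurements, $p^\circ=0$ and $V_i^\circ=1$. They are closed-form calculations rather than simulations.

At the nominal point, the common mode has eigenvalues $0$, $-1/\tau_{\mathrm p}$ and $-1/\tau_{\mathrm q}$. The differential mode satisfies

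$$\begin{bmatrix}\Delta p\\ \Delta q\end{bmatrix}=\frac{2/l}{1+(s+\rho)^2}\begin{bmatrix}1&s+\rho\\-(s+\rho)&1\end{bmatrix}\begin{bmatrix}\Delta\delta\\ \Delta V\end{bmatrix}.$$

With $\gamma_{\mathrm p}=2d_{\mathrm p}/l$ and $\gamma_{\mathrm q}=2d_{\mathrm q}/l$, its characteristic polynomial is

$$\Pi(s)=\big(1+(s+\rho)^2\big)s(1+\tau_{\mathrm p}s)(1+\tau_{\mathrm q}s)+\gamma_{\mathrm q}s(1+\tau_{\mathrm p}s)+\gamma_{\mathrm p}(1+\tau_{\mathrm q}s)+\gamma_{\mathrm p}\gamma_{\mathrm q}.$$

### A. Case Study I: Linearization Misses the Collapse

Along a weak-loss family, as $\varepsilon\to0$,

$$\varepsilon^{-1}\Pi(\varepsilon s)\to\big(\hat\tau_{\mathrm p}s^2+s+\hat\gamma_{\mathrm p}\big)\big(\hat\tau_{\mathrm q}s+1+\gamma_{\mathrm q}\big),$$

$$\varepsilon\,\Pi(\pm\mathrm j+\varepsilon s)\to\hat\tau_{\mathrm p}\big(2\hat\tau_{\mathrm q}(s+\hat\rho)-\gamma_{\mathrm q}\big).$$

These limits account for all five roots. If $\kappa_{\mathrm q}<1$, they all lie in the open left half plane. So for *every* fixed $\kappa_{\mathrm p}$, the nominal point is exponentially stable when $\varepsilon$ is small. For $\kappa_{\mathrm p}>1$, it coexists with the collapsed state of Theorem 3.

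For concrete numbers, take $r=0.02$, $l=0.4$, $d_{\mathrm q}=0.01$, $\bar V=1.1$ and $\tau_{\mathrm p}=\tau_{\mathrm q}=10\pi$ (0.1 s at 50 Hz), as in [1]. Let $V_b=1.2$. Then $\kappa_{\mathrm p}=121\,d_{\mathrm p}$, so the threshold is a droop of 0.83%.

At a droop of 5%, the first Routh column of $\Pi$ is approximately $(987,\,162,\,602,\,62.7,\,4.78,\,0.263)$, so the nominal point is stable. Appendix II gives a second stable state with $\nu\approx-0.106$, that is, $-5.3$ Hz, and $x_i\approx1.47>V_b$. Its current is about 47 pu. A physical converter would reach its current limit long before, so the collapse marks the limit of what can be certified for the voltage-source model.

### B. Case Study II: Conventional Measurements Need Weak Losses

Fix any $\rho,\gamma_{\mathrm p},\gamma_{\mathrm q}>0$, and set $\tau_{\mathrm q}=T$ and $\tau_{\mathrm p}=T^2$. As $T\to\infty$,

$$\Pi(s/T)\to(1+\rho^2)s^3+(1+\rho^2+\gamma_{\mathrm q})s^2+\gamma_{\mathrm p}s+\gamma_{\mathrm p}(1+\gamma_{\mathrm q}).$$

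The second Hurwitz determinant of this cubic is $-\rho^2\gamma_{\mathrm p}\gamma_{\mathrm q}<0$. The nominal point is therefore unstable for large $T$, although $\kappa$ can be arbitrarily small.

Thus (5) alone does not give convergence under the conventional measurement, and the bound on $\varepsilon$ in Theorem 2 must depend on the time constants. For small gains and large $T$, this tuning also satisfies the conditions of [1]. The theorem of [1] is stated for an approximate line matrix without the off-diagonal terms $\rho$, and it does not extend to the exact matrix for all time constants.

## VI. Conclusion

For voltage-limited droop converters without current limits, the inertia-independent gain bound of [1] reflects a nonlinear phenomenon. A local condition in terms of dc resistances gives an exact energy function under rotated measurements with a uniform ratio. Under conventional measurements it gives a global rms frequency bound and, for weak losses, convergence results. Its frequency-droop constant is the exact onset of collapse for unloaded bipartite networks with a small uniform ratio and a common scaled gain.

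Three questions remain open: an explicit value for the weak-loss bound in Theorem 2, the best constant for the voltage loop, and the effect of current limiters and line charging.

## References

[1] V. Häberle, X. He, L. Huang, F. Dörfler, and S. Low, "Decentralized parametric stability certificates for grid-forming converter control," arXiv:2503.05403, 2025.

[2] P. Vorobev, P.-H. Huang, M. Al Hosani, J. L. Kirtley, and K. Turitsyn, "High-fidelity model order reduction for microgrids stability assessment," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[3] D. Groß, "Compensating network dynamics in grid-forming control," *Allerton Conf.*, 2022.

[4] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[5] P. Vorobev, A. Gorbunov, Y. Chen, J. Bialek, and B. Chaudhuri, "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510, 2026.

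[6] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[7] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, "Conditions for stability of droop-controlled inverter-based microgrids," *Automatica*, vol. 50, 2014.

[8] J. Schiffer, D. Efimov, and R. Ortega, "Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach," *Automatica*, vol. 109, 2019.

[9] W. Zhou and Y. Gu, "An energy-based framework for transient stability of grid-forming converter networks with current limiting," arXiv:2609.36978, 2026.

[10] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

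[11] A. Tayyebi, A. Anta, and F. Dörfler, "Hybrid angle control and almost global stability of grid-forming power converters," arXiv:2008.07661, 2020.

[12] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," *Math. Control Signals Syst.*, vol. 30, 2018.

[13] L. Chen, Y. Min, and W. Hu, "An energy-based method for location of power system oscillation source," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[14] K. De Brabandere et al., "A voltage and frequency droop control method for parallel inverters," *IEEE Trans. Power Electron.*, vol. 22, 2007.

[15] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[16] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[17] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

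[18] M. K. Singh, S. Dhople, F. Dörfler, and G. B. Giannakis, "Time-domain generalization of Kron reduction," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[19] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

## Appendix I: Dynamic Network Model

We use the projection of [18]. Split the incidence matrix into the rows $E_c$ of the converter buses and the rows $E_0$ of the other buses, whose voltages are $v_0$. With $\mathbf L=\operatorname{diag}(l_e)$ and $\mathbf R=\operatorname{diag}(r_e)$, the line currents $\iota$ satisfy

$$\mathbf L\dot\iota=-(\mathbf R+\mathrm j\mathbf L)\iota+E_c^\top v+E_0^\top v_0,\qquad E_0\iota=0,\qquad\imath=E_c\iota .$$

Choose a real matrix $N$ whose columns form a basis of $\ker E_0$, such that $N^\top\mathbf LN=I$ and $P:=N^\top\mathbf RN$ is diagonal. Substituting $\iota=Ny$ and multiplying by $N^\top$ gives (1) with $H=E_cN$. Each $\rho_k$ is a Rayleigh quotient of the pair $(\mathbf R,\mathbf L)$, so $0<\rho_k\le\bar\rho$.

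The same elimination, applied to the resistive circuit $\mathbf R\iota=E_c^\top v+E_0^\top v_0$, gives $\imath=HP^{-1}H^\top v$. This identifies $G$ as the Kron-reduced Laplacian with weights $1/r_e$. Replacing $\mathbf R$ by $\mathbf L$ identifies $B$. Along a weak-loss family, $N$ and $H$ do not change.

## Appendix II: Proof of Theorem 3

Write $\hat\imath=(1-\mathrm j\beta)\imath$, where $\beta=0$ for the conventional measurement and $\beta=\rho$ for the rotated one. Let $\chi_i=\pm1$ indicate the bipartition. Then $(B\chi)_i=2B_{ii}\chi_i$, and

$$B_+:=\operatorname{diag}(\chi)B\operatorname{diag}(\chi)=2\operatorname{diag}(B_{ii})-B\succeq0 .$$

The hypothesis on the gains reads $2B_{ii}\bar V^2d_{\mathrm p,i}=\kappa_{\mathrm p}\rho$.

*Existence.* For $v_i=\chi_i\bar Ve^{\mathrm j(\nu-1)t}$, equation (1) has a steady state with $\imath_i=2B_{ii}v_i/(\rho+\mathrm j\nu)$. Put $m:=\rho^2+\nu^2$ and $a:=-\nu-\beta\rho$. The measured powers are

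$$p_i=2B_{ii}\bar V^2(\rho-\beta\nu)/m,\qquad q_i=-2B_{ii}\bar V^2a/m .$$

The frequency equations $1-\nu=d_{\mathrm p,i}p_i$ all reduce to

$$(1-\nu)(\rho^2+\nu^2)=\kappa_{\mathrm p}\rho(\rho-\beta\nu).$$

For $\beta=0$, the left side decreases from $\infty$ to $\rho^2$ on $\nu\le0$. So there is a unique negative root, and it satisfies $|\nu|<\rho\sqrt{\kappa_{\mathrm p}-1}$. For $\beta=\rho$, we take the root $\nu=-\rho\sqrt{\kappa_{\mathrm p}-1}$, for which $m=\kappa_{\mathrm p}\rho^2$.

In both cases, $a/\rho\to\sqrt{\kappa_{\mathrm p}-1}$ and $m/\rho^2\to\kappa_{\mathrm p}$ as $\rho\to0$. Hence, for small $\rho$,

$$x_i=V_i^\circ+2d_{\mathrm q,i}B_{ii}\bar V^2a/m>V_b,\qquad 8a>m. \tag{16}$$

The first inequality confirms that $V_i=\bar V$, so we have a phase-locked solution. Neither inequality involves the time constants. For $\beta=0$, only the first is needed below.

*Linearization.* Near this solution the limiter is saturated. The states $x_i$ therefore do not feed back, and they contribute the eigenvalues $-1/\tau_{\mathrm q,i}$.

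In the frame rotating with the solution, the map from $v$ to $\hat\imath$ is $B(1-\mathrm j\beta)/(s+\rho+\mathrm j\nu)$. Taking the imaginary part of the scalar factor coefficientwise gives

$$g(s)=\frac{a-\beta s}{s^2+2\rho s+m}.$$

Linearizing $p_i=\operatorname{Re}(\bar v_i\hat\imath_i)$ with $\Delta v_i=\mathrm j\chi_i\bar V\Delta\delta_i$ yields

$$\Delta p=\bar V^2\big[2g(0)\operatorname{diag}(B_{ii})-g(s)B_+\big]\Delta\delta=\bar V^2\big[g(0)B+s\,\phi(s)B_+\big]\Delta\delta,$$

where

$$g(0)=\frac am>0,\qquad\phi(s):=\frac{g(0)-g(s)}s=\frac{a(s+2\rho)/m+\beta}{s^2+2\rho s+m}.$$

The open-loop line modes have real part $-\rho$. So the eigenvalues in $\operatorname{Re}s\ge0$ are, with multiplicity, the zeros of $\det\Xi(s)$, where

$$\Xi(s):=\operatorname{diag}\Big(\frac{s(1+\tau_{\mathrm p,i}s)}{d_{\mathrm p,i}}\Big)+\bar V^2g(0)B+\bar V^2s\,\phi(s)B_+ .$$

*Stability.* For real $u$, put $Y:=m-u^2$. Then

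$$\operatorname{Re}\phi(\mathrm ju)=\frac{2\rho a+\beta Y}{Y^2+4\rho^2u^2}.$$

For $\beta=0$ this is positive, so the backward rotation has made the network passive. For $\beta=\rho$, we have $1/(\kappa_{\mathrm p}\rho)=\rho/m$ and

$$\operatorname{Re}\phi(\mathrm ju)+\frac\rho m=\frac\rho m\cdot\frac{Y^2+mY+2am+4\rho^2u^2}{Y^2+4\rho^2u^2}>0,$$

because $Y^2+mY\ge-m^2/4$ and $8a>m$. The function $\phi$ is stable and strictly proper. By the minimum principle, $\operatorname{Re}\phi(s)>-1/(\kappa_{\mathrm p}\rho)$ throughout $\operatorname{Re}s\ge0$ in both cases.

Since $0\preceq\bar V^2B_+\preceq\kappa_{\mathrm p}\rho\operatorname{diag}(1/d_{\mathrm p,i})$, we conclude that

$$\operatorname{diag}(1/d_{\mathrm p,i})+\bar V^2\operatorname{Re}\phi(s)\,B_+\succ0\qquad(\operatorname{Re}s\ge0). \tag{17}$$

For $s\ne0$ in this half plane, the Hermitian part of $\Xi(s)/s$ is the matrix in (17) plus positive semidefinite terms. Hence $\Xi(s)$ is nonsingular.

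At $s=0$, the symmetric matrix $\Xi(0)$ has kernel $\operatorname{span}(\mathbf 1)$, and $\mathbf 1^\top\Xi'(0)\mathbf 1>0$ by (17). The zero of $\det\Xi$ at the origin is therefore simple. It belongs to the rotational symmetry, so the solution is exponentially stable in the state $z$. ∎

## Appendix III: Proofs of Corollaries 1 and 2

*Corollary 1.* Let $p^\circ=0$. On a tree, $e_{\mathrm p}=0$ forces every edge flow to vanish, so each edge angle is $0$ or $\pi$. The edge angles can serve as coordinates.

At a power-flow solution, the mixed angle–voltage derivatives of $U$ vanish, and the angle block of the Hessian is $\operatorname{diag}(\pm b_{ij}V_iV_j)$. The voltage block is the sum of a positive semidefinite matrix and $\operatorname{diag}\big(V_i^\circ/(d_{\mathrm q,i}x_i^2)\big)\succ0$. Thus every power-flow solution is nondegenerate, and its index is the number of edges at angle $\pi$.

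For each angle pattern, $U$ is strictly convex in $x$ on $(0,V_a)^n$, so there is at most one power-flow solution. For $\theta=0$, the potential without the limiter is coercive on $(0,\infty)^n$. Its minimizer satisfies $x_i<V_a$ by the argument after Definition 1. This gives $z^\circ$, the only power-flow solution of index zero.

Claim (i) now follows from Theorem 1. Claim (ii) follows from Theorem 2(iii) and Lemma 2(a). Finally, a tree is bipartite. If $\alpha_{\mathrm p}>\rho/2$ and $\varepsilon$ is small, Theorem 3 provides an open set of initial states that converge to the collapsed solution. ∎

*Corollary 2.* The constant $c_{4,\rho}$ of [1] is the positive root of

$$\varphi(u)=2\rho u^2+(5-2\rho^2)u-2\rho .$$

The fourth active-power condition of [1] is $\alpha_{\mathrm p,i}<c_{4,\rho}$. After division by $\tau_{\mathrm q,i}^2$, the fourth reactive-power condition becomes $\varphi(\alpha_{\mathrm q,i}\bar V^2/\tau_{\mathrm q,i})<0$. Here $\alpha_{\mathrm q,i}=d_{\mathrm q,i}B_{ii}/|v|_{0,i}$, and the steady-state voltage satisfies $|v|_{0,i}\le\bar V$.

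Together, these conditions give $\kappa<2c_{4,\rho}/\rho$. For $\rho\le1$, we have $\varphi(\rho/2)=\rho(1-\rho^2)/2\ge0$, and hence $c_{4,\rho}\le\rho/2$. Moreover, $c_{4,\rho}/\rho\to2/5$ as $\rho\to0$. ∎
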